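\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Geometrically $L^p$-optimal flats of vertices of a regular simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We minimize the sum of the $p$-th powers of the euclidean distances between a
$k$-dimensional flat and the vertices of a regular simplex. All optimal flats are
determined for every dimension, every $k$ and every $0<p<2$. This extends P\"uttmann's
theorem on the equilateral triangle, and the hyperplane case that follows from Zhang's
proof of the Holevo--Utkin conjecture, to arbitrary codimension.

There is a single threshold $p^*$. Below it the optimal flats are parallel to the
$k$-dimensional faces. Above it they are spanned by the centroid and $k$ vertices. Only
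the triangle has infinitely many optimal flats at the threshold. We also describe the
optimal flats for $2\le p<\infty$, except for lines in even dimension at least four when
$p>2$.
\end{abstract}

\section{Introduction}
The geometric $L^p$-distance between a flat $g$, i.e., an affine subspace, and a finite set
is the $L^p$-norm of the vector of euclidean distances between $g$ and the points of the set.
For $p=2$ the closest flats are found by solving an eigenvalue problem. For other exponents
the problem is not convex, and explicit solutions are rare. P\"uttmann \cite{Pt} found the
closest lines to the vertices of an equilateral triangle for all $p\ge1$. We consider the
same question for flats of any dimension and the regular simplex.

\subsection{Motivation for flats of arbitrary dimension}
As $p$ passes $4/3$, the optimal lines of the triangle jump from the parallels of the sides
to the perpendicular bisectors. Both families have analogues for every simplex and every
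dimension of the flat. It is natural to ask whether other flats become optimal in higher
dimensions, and whether there can be several jumps. For $p<2$ we show that neither happens.

\subsection{Formulation of the problem}
Let $n\ge3$. The standard basis vectors $e_1,\dots,e_n$ of $\R^n$ are the vertices of a
regular simplex in $E=\{x:\sum x_j=1\}$. Fix $1\le k\le n-2$ and put
\[ m:=n-1-k,\qquad l:=k+1 .\]
A $k$-dimensional flat $g\subset E$ has codimension $m$ in $E$. Let $d_j$ be the distance
between $e_j$ and $g$. We call $g$ \emph{optimal} if it minimizes
\[ f_p(g):=\sum_{j=1}^n d_j^p .\]
Optimal flats exist by compactness. Two families will occur.

A \emph{central flat} is spanned by $k$ vertices and the centroid. There are $\binom nk$ of
them, and the value of $f_p$ on each is
\[ F_c(p):=(m+1)^{1-p/2}m^{p/2}.\]

The centroid of a $k$-dimensional face and the centroid of the opposite face have distance
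$D=(1/m+1/l)^{1/2}$. Translate the affine hull of the first face by $t$ times the vector from
the first centroid to the second. On the resulting flat, $f_p$ equals
\[ \varphi_p(t):=l(tD)^p+m\Big(1-\frac1m+(1-t)^2D^2\Big)^{p/2}.\]
Put $t_p:=0$ for $p\le1$. For $p>1$ let $t_p\in(0,1)$ be the minimum point of the strictly
convex function $\varphi_p$. We call the $\binom n{k+1}$ flats with $t=t_p$ the
\emph{parallel flats}, and we put $F_\parallel(p):=\varphi_p(t_p)$.

\subsection{Sketch of the solution}
In section \ref{sec:prop} we turn the problem for $p<2$ into a problem about the zeros and the
critical points of a polynomial. The zeros are the numbers $d_j^{2-p}$. In section
\ref{sec:red} we show that an optimal flat is central, or parallel, or has exactly three
different distances, with multiplicities $m,1,k$. The main work is the exclusion of the third
case in subsection \ref{sec:abs}. There the second variation is played off against the
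fact that an optimal flat is at least as good as a central one. The two families are compared
in subsection \ref{sec:comp}. The main results are Theorems \ref{th:main} and \ref{th:thr} in
subsection \ref{sec:main}. Section \ref{sec:large} treats $p\ge2$.

\subsection{Known results}
\subsubsection{The triangle ($n=3$)}
By \cite{Pt}, the optimal lines are parallel to the sides for $1\le p<4/3$ and for $p>2$.
They are the perpendicular bisectors for $4/3<p<2$. For $p=4/3$ and $p=2$ they form
one-dimensional families.

\subsubsection{Hyperplanes ($m=1$)}
Let $V:=\{x\in\R^n:\sum x_j=0\}$, $\one:=(1,\dots,1)$, $p>1$ and $1/p+1/q=1$. A hyperplane
with unit normal $v\in V$ has distances $d_j=|v_j+c|$ for some $c\in\R$. H\"older's
inequality gives
\begin{equation}\label{eq:holder}
1=\langle v,v+c\one\rangle\le\|v\|_q\,\|d\|_p .
\end{equation}
If $v$ maximizes $\|v\|_q$ on the unit sphere of $V$, then the Lagrange condition says that
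equality holds for some $c$. So $\min\|d\|_p=1/\max\|v\|_q$. For $q>2$ this maximum was
conjectured by Holevo and Utkin \cite{HU}, who proved the case $n=3$. Zhang \cite{Z} proved
the conjecture for all $n\ge4$. Hence the case $m=1$, $1<p<2$ of our problem is already
solved by \cite{HU,Z}. We include a short proof of it, so that the argument is complete.

These papers reduce the problem to vectors with at most three different coordinates, and
Zhang excludes those with multiplicities $1,1,n-2$. Our proof follows the same plan. However,
the duality \eqref{eq:holder} does not give the answer for $m\ge2$, and both steps need
different arguments. We know of no earlier solution for $m\ge2$ and $p<2$.

\subsubsection{Maximal distance ($p=\infty$)}\label{sec:radii}
The minimum of $\max_jd_j$ is the outer $m$-radius of the simplex. It equals $\sqrt{m/n}$ if
$n$ is even or $k\notin\{1,n-2\}$; see Pukhov \cite{Pu}, Brandenberg \cite{B} and
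\cite[Proposition 7]{BT}. The case of lines and odd $n$ was settled by Brandenberg and
Theobald \cite{BT}.

\section{Properties of optimal flats for $0<p<2$}\label{sec:prop}
Up to the end of section \ref{sec:glob} we assume $0<p<2$ and write
\[ r:=\frac p{2-p},\qquad R:=\frac{r+1}2=\frac1{2-p},\qquad \rho:=R-1 .\]
Thus $R>1/2$, and the conditions $p>1$, $r>1$, $R>1$ are equivalent.

For $a\in[0,\infty)^n$ put $A:=\operatorname{diag}(a)$. Let $b_1\ge\dots\ge b_{n-1}\ge0$ be the
eigenvalues of the form $\langle Ax,x\rangle$ on $V$. Let $u_1,\dots,u_{n-1}\in V$ be
corresponding orthonormal eigenvectors, with coordinates $u_{ij}$. Then
\begin{equation}\label{eq:eig}
Au_i=b_iu_i+\kappa_i\one,\qquad \kappa_i=\langle a,u_i\rangle/n .
\end{equation}
It is well known (see \cite{Pe}) that the $b_i$ are the zeros of the derivative of
$\prod_j(x-a_j)$. Indeed, their monic polynomial is
$\det(x-A)\langle(x-A)^{-1}\one,\one\rangle/n$. If $a_1\ge\dots\ge a_n$, then
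$a_i\ge b_i\ge a_{i+1}$, and both inequalities are strict when $a_i>a_{i+1}$. Define
\[ X(a):=\sum_{i=1}^m\frac1{b_i}\in(0,\infty],\qquad N(a):=\sum_{j=1}^na_j^r,\qquad
\Phi:=X+\frac Nr .\]
The next lemma starts from the usual device of reweighted least squares.

\begin{lemma}\label{lem:weights}
We have $\min\Phi=\frac2p\min f_p$. If $a$ minimizes $\Phi$, then for every choice of the
eigenvectors the flat
\[ \{x\in E:\langle u_i,x\rangle+\kappa_i/b_i=0\text{ for }i\le m\} \]
is optimal, and its distances satisfy
\begin{equation}\label{eq:dist}
a_j^{r+1}=d_j^2=\sum_{i\le m}\Big(u_{ij}+\frac{\kappa_i}{b_i}\Big)^2
=a_j^2\sum_{i\le m}\frac{u_{ij}^2}{b_i^2}.
\end{equation}
Every optimal flat arises in this way.
\end{lemma}
\begin{proof}
Put $J(g,a):=\sum_jd_j^2/a_j+N(a)/r$, where $0/0=0$ and $d^2/0=\infty$ for $d>0$. For fixed
$g$, the minimum of $J$ is $\frac2pf_p(g)$. It is attained only at $a_j^{r+1}=d_j^2$.

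Now fix $a$. Describe $g$ by equations $\langle v_i,x\rangle+c_i=0$, $i\le m$, with orthonormal
$v_i\in V$. Then $d_j^2=\sum_i(v_{ij}+c_i)^2$. We may assume that the $v_i$ diagonalize the form
$\langle Ax,x\rangle$ on their span, in decreasing order. By the minimax principle,
$\langle Av_i,v_i\rangle\le b_i$. If $J(g,a)$ is finite, the Cauchy--Schwarz inequality gives
\[ 1=\langle v_i,v_i+c_i\one\rangle^2\le b_i\sum_j\frac{(v_{ij}+c_i)^2}{a_j}.\]
Equality holds exactly if $Av_i=b_i(v_i+c_i\one)$. So the minimum of $J$ over $g$ is $\Phi(a)$.
If it is finite, it is attained exactly at the stated flats. The lemma follows by minimizing
$J$ in both orders.
\end{proof}

Minimizing $\Phi(\lambda a)$ over $\lambda>0$, we find
\begin{equation}\label{eq:hom}
(\min f_p)^{r+1}=\min_{a\ne0}X(a)^rN(a).
\end{equation}
The minimizers of $X^rN$ are the positive multiples of the minimizers of $\Phi$.

\begin{cor}\label{cor:gap}
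If $a$ minimizes $\Phi$, then $b_m>b_{m+1}$.
\end{cor}
\begin{proof}
Otherwise we may rotate $u_m$ and $u_{m+1}$ in their plane. By \eqref{eq:dist}, the number
$(u_{mj}\cos t+u_{m+1,j}\sin t)^2$ is independent of $t$ whenever $a_j>0$. So it is zero.
Hence $Au_m=0$ and $b_m=0$, which contradicts $\Phi(a)<\infty$.
\end{proof}

\section{Reduction}\label{sec:red}
Let $a$ minimize $\Phi$. By Corollary \ref{cor:gap}, the spectral projection belonging to
$b_1,\dots,b_m$ is smooth near $a$. So is $X$, and
$\partial_jX=-\sum_{i\le m}u_{ij}^2/b_i^2$.

\begin{lemma}\label{lem:mult}
\begin{enumerate}
\item[(i)] The coordinates $a_j<b_m$ take at most two values. If they take two, the larger
occurs once. If $r\le1$, at most one of these coordinates is positive.
\item[(ii)] The coordinates $a_j>b_{m+1}$ take at most two values. If they take two, the
smaller occurs once.
\end{enumerate}
\end{lemma}
\begin{proof}
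In each case we write $\partial_j\Phi=\chi_a(a_j)$ for the positive coordinates in question.
The formula holds in a neighbourhood of the minimizer, and $\chi_a(x)$ and $\chi_a'(x)$ are
continuous in $(a,x)$. At the minimizer these coordinates are zeros of $\chi_a$. A zero $x$ with
$\chi_a'(x)<0$ cannot occur twice. Indeed, if $a_i=a_j=x$, then the derivative of $\Phi$ along
$a(t)=a+t(e_i-e_j)$ is $\chi_{a(t)}(x+t)-\chi_{a(t)}(x-t)$. This is negative for small $t>0$.

(i) By \eqref{eq:eig}, $u_{ij}=\kappa_i/(a_j-b_i)$ for $i\le m$. So we take
\[ \chi_a(x)=x^{r-1}-S(x),\qquad S(x)=\sum_{i\le m}\frac{\kappa_i^2}{b_i^2(b_i-x)^2},
\qquad 0<x<b_m .\]
If $S\equiv0$, there is no zero, and all coordinates below $b_m$ vanish. Otherwise $S$ is
positive, strictly increasing and logarithmically convex on $[0,b_m)$. For $r\le1$ we get
$\chi_a'<0$, which proves the claim. Let $r>1$. No coordinate vanishes, because the one-sided
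derivative of $\Phi$ with respect to it would be $-S(0)<0$. The function
$(r-1)\log x-\log S(x)$ is strictly concave. Hence $\chi_a$ has at most two zeros, and if it
has two, then $\chi_a'<0$ at the larger one.

(ii) Put $c_i=\kappa_i/b_i$ for $i\le m$, and $\bar a=\frac1n\sum a_j$. Summation over the whole
basis gives $\sum_iu_{ij}^2=1-1/n$ and $\sum_i\kappa_iu_{ij}=(a_j-\bar a)/n$. For $i>m$ we have
$u_{ij}=\kappa_i/(a_j-b_i)$. Together with \eqref{eq:eig} this yields
\[ \sum_{i\le m}u_{ij}^2=1-\frac1n-\sum_{i>m}\frac{\kappa_i^2}{(a_j-b_i)^2},\qquad
a_j\sum_{i\le m}c_iu_{ij}=\frac{a_j}n-\eta-\sum_{i>m}\frac{\kappa_i^2}{a_j-b_i},\]
where $\eta:=\bar a/n-\sum_{i\le m}\kappa_i^2/b_i$. We have $\eta=\langle Av,v\rangle\ge0$ for
$v=\one/n-\sum_{i\le m}c_iu_i$. Therefore $\sum_{i\le m}(u_{ij}+c_i)^2=\psi(a_j)$ with
\[ \psi(x)=1+\frac1n+\sum_{i\le m}c_i^2-\frac{2\eta}x
-\sum_{i>m}\kappa_i^2\Big(\frac1{(x-b_i)^2}+\frac2{x(x-b_i)}\Big).\]
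This function is concave on $(b_{m+1},\infty)$, and we can take
$\chi_a(x)=(x^{r+1}-\psi(x))/x^2$. The numerator is strictly convex. Hence $\chi_a$ has at most
two zeros, and if it has two, then $\chi_a'<0$ at the smaller one.
\end{proof}

\begin{cor}\label{cor:red}
Let $g$ be optimal, and let $a$ be the corresponding minimizer of $\Phi$, in decreasing order.
Then one of the following holds.
\begin{enumerate}
\item[(C)] $a_1=\dots=a_{m+1}$, the other coordinates vanish, and $g$ is a central flat.
\item[(P)] $a_1=\dots=a_m>a_{m+1}=\dots=a_n$, and $g$ is a parallel flat.
\item[(T)] $a_1=\dots=a_m>a_{m+1}>a_{m+2}=\dots=a_n$.
\end{enumerate}
In the cases (P) and (T), $a_n=0$ if and only if $r\le1$.
\end{cor}
\begin{proof}
Let $a_m=a_{m+1}$. Then $a_{m+1}=b_m>b_{m+1}$, so $a_1=\dots=a_{m+1}$ by Lemma
\ref{lem:mult}(ii). The eigenvalues $b_1=\dots=b_m=a_1$ do not depend on the smaller
coordinates, so these vanish by minimality. The vectors $u_1,\dots,u_m$ are supported on the first
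$m+1$ coordinates, and $\kappa_1=\dots=\kappa_m=0$. So $g=\{x\in E:x_1=\dots=x_{m+1}\}$, which is
central.

Let $a_m>a_{m+1}$. Then $b_m$ is not a coordinate of $a$, so $\kappa_m\ne0$. Lemma
\ref{lem:mult}(i) and its proof give $a_{m+2}=\dots=a_n$, and this number vanishes exactly if
$r\le1$. If $a_{m+1}>a_{m+2}$, then $a_{m+1}>b_{m+1}$, and Lemma \ref{lem:mult}(ii) gives (T).

Otherwise, the vectors of $V$ supported on the last $l$ coordinates are eigenvectors with
eigenvalue $a_n<b_m$. So they are orthogonal to $u_1,\dots,u_m$, and $g$ is parallel to the face
with vertices $e_{m+1},\dots,e_n$. For $r\le1$ it contains this face. For $r>1$ the function $f_p$
is strictly convex on the translates of $g$. So $g$ is invariant under the permutations of
$e_1,\dots,e_m$, and it is the flat with $t=t_p$. In both cases $d_1=\dots=d_m$.
\end{proof}

\section{Global minimum for $0<p<2$}\label{sec:glob}
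\subsection{Conditions at a minimum}\label{sec:cond}
Consider a minimizer of $X^rN$ of type (T), or of type (P) with $r>1$. Write
$\alpha=a_1$, $\gamma=a_{m+1}$, $\beta=a_n$, and rescale so that $b_m=1$. Then
$m/(\alpha-1)=1/(1-\gamma)+k/(1-\beta)$. So we can write
\[ \gamma=1-\frac1z,\qquad\beta=1-\frac1y,\qquad\alpha=1+\frac mT,\qquad
K:=ky,\qquad T:=z+K .\]
Here $1\le y\le z$ and $z>1$. Type (T) means $y<z$, and $y=1$ holds exactly if $R\le1$. Define
\[ w:=\frac{\sqrt{z^2+Ky}}T,\qquad\Gamma:=1+mw^2,\qquad\Delta:=\frac{1-w^2}2,\qquad
\tau:=\frac T{T+1}.\]
Note that
\begin{equation}\label{eq:basic}
w<1,\qquad Tw^2\ge1,\qquad\Gamma=m+1-2m\Delta,\qquad\tau>2/3 .
\end{equation}

The vector with $m+1$ ones and $k$ zeros shows that $\min X^rN=m^rC$ with $C\le m+1$. All
$z,y\ge1$ define by the above formulas a vector with $b_1=\dots=b_{m-1}=\alpha$ and $b_m=1$.
For this vector $X=m(T+1)/(T+m)$. Put
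\[ G(s):=\Big(1-\frac1s\Big)^r,\qquad P_1(T):=m\Big(1+\frac mT\Big)^r,\qquad
P_2(T):=C\Big(\frac{T+m}{T+1}\Big)^r .\]
Then
\[ \Psi(z,y):=G(z)+kG(y)+P_1(z+ky)-P_2(z+ky)\ge0\qquad\text{for all }z,y\ge1,\]
with equality at the minimizer. Direct differentiation gives
\begin{gather*}
G'(s)=\frac{r(s-1)^{r-1}}{s^{r+1}},\qquad\frac{G''(s)}{G'(s)}=\frac{2(R-s)}{s(s-1)},\\
P_1'=-\frac{rm^2(T+m)^{r-1}}{T^{r+1}},\qquad P_2'=-\frac{r(m-1)C(T+m)^{r-1}}{(T+1)^{r+1}}.
\end{gather*}
Put $\lambda:=G'(z)>0$ and $\sigma:=-P_2'/\lambda$. The first order conditions are
\begin{equation}\label{eq:first}
-P_1'=(1+\sigma)\lambda,\qquad\text{and}\qquad G'(y)=\lambda\ \text{ if }R>1 .
\end{equation}
Let $R>1$. Then $G'$ increases strictly on $(1,R)$ and decreases strictly on $(R,\infty)$. So
$y<R<z$ for type (T). For type (P), a variation with fixed $T$ gives $G''(y)\ge0$. Thus $y\le R$
in both cases.

\begin{lemma}\label{lem:value}
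We have $\sigma=(m-1)\Gamma T^2/(T+m)^2$. If $m\ge2$, then
\begin{equation}\label{eq:V}
\Gamma\big(2(mR-1)T+m(W-1)\big)\le2\Delta(T+m)^2,
\end{equation}
where $W:=T^2\big((1+1/T)^{2R}-1-2R/T\big)$.
\end{lemma}
\begin{proof}
For $m=1$ we have $\sigma=0$. Let $m\ge2$. Express each term of $\Psi$ by its derivative and use
\eqref{eq:first}. The equation $r\Psi/\lambda=0$ becomes
\[ z(z-1)+K(y-1)+(1+\sigma)\frac{T(T+m)}m=\sigma\frac{(T+m)(T+1)}{m-1}.\]
Since $z(z-1)+K(y-1)=w^2T^2-T$, this is the formula for $\sigma$. From $C\le m+1$ we obtain
\[ \frac\sigma{1+\sigma}=\frac{P_2'}{P_1'}\le\Big(1-\frac1{m^2}\Big)\Big(1+\frac1T\Big)^{-2R}.\]
Inserting $\sigma$, we get
\[ T^2+m^2(2RT+W)\le\frac{m+1}\Gamma(T+m)^2=\Big(1+\frac{2m\Delta}\Gamma\Big)(T+m)^2,\]
which is \eqref{eq:V}.
\end{proof}

By Taylor's formula,
\begin{equation}\label{eq:W}
W-1\ge\rho(2\rho+3)\ \text{ if }R\ge1,\qquad W\ge R(2R-1)\tau\ \text{ if }R\le1 .
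\end{equation}

For type (T) we define
\[ \ell(s):=\frac{s(s-1)}{s-R}=s+\rho+\frac{R\rho}{s-R},\qquad
\zeta:=\begin{cases}\ell(z)+k\ell(y),&R>1,\\ \ell(z),&R\le1,\end{cases}\]
and
\[ B:=\frac{R\sigma}{T+1},\qquad Q:=1+\frac{m\rho}{T+m}+B>0 .\]

\begin{lemma}\label{lem:second}
A minimizer of type (T) satisfies $T\le\zeta Q$.
\end{lemma}
\begin{proof}
We have
\[ \frac{P_1''}{P_1'}=-\frac{2(T+mR)}{T(T+m)},\qquad
P_2''=P_2'\Big(\frac{P_1''}{P_1'}+\frac{2R}{T(T+1)}\Big).\]
Hence $P_1''-P_2''=2\lambda Q/T$ by \eqref{eq:first}. If $R\le1$, then $\ell(z)>0$, and the claim
is the inequality $\Psi_{zz}\ge0$. If $R>1$, then $\ell(y)<0<\ell(z)$, and the second variation in
the direction $(\dot z,\dot y)$ gives
\[ -\frac{\dot z^2}{\ell(z)}-\frac{k\dot y^2}{\ell(y)}+\frac QT(\dot z+k\dot y)^2\ge0 .\]
Choose $\dot y=\ell(y)$ and $\dot z=T/Q-k\ell(y)>0$. The left side becomes
$\dot z-\dot z^2/\ell(z)$. So $\dot z\le\ell(z)$, which is the claim.
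\end{proof}

\subsection{Absence of minima of type (T)}\label{sec:abs}
We first bound $\zeta$ from above.

\begin{lemma}\label{lem:zeta}
Consider a minimizer of type (T) with $R>1$ and $K\ge R$. Put $\delta:=\zeta-z-\rho$. Then
\[ \delta(z-R)\le R\rho\qquad\text{and}\qquad\delta\le\max\Big\{0,\frac{2-R}3\Big\}.\]
\end{lemma}
\begin{proof}
Put $Z:=\rho/(z-R)$ and $Y:=(y-1)/(R-y)$. Both are positive, and $\delta=RZ-KY$. This proves the
first inequality. The equation $G'(y)=G'(z)$ means
\[ \int_y^R\frac{R-s}{s(s-1)}\,ds=\int_R^z\frac{s-R}{s(s-1)}\,ds .\]
Substitute $s=R-\rho/(x+1)$ on the left and $s=R+\rho/x$ on the right. With $\mu:=\rho/R$ we obtain
\[ \int_Y^\infty\frac{dx}{x(x+1)(x+1-\mu)}=\int_Z^\infty\frac{dx}{x(x+1)(x+\mu)}.\]
If $R\ge2$, then $1-\mu\le\mu$. So $Y\ge Z$ and $\delta\le0$. If $R<2$, put
$c:=(1-2\mu)/3=(2-R)/(3R)$. Expansion shows that
\[ (x-c)(x+1-c)(x+1-\mu-c)=x(x+1)(x+\mu)-c(1-c)(1-\mu-c).\]
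For $x>c$ the left side is positive and smaller than $x(x+1)(x+\mu)$. Hence $Y\ge Z-c$; for
$Z\le c$ this is trivial. So $\delta\le R(Z-Y)\le Rc$.
\end{proof}

The next two lemmas extract lower bounds for $K$ from \eqref{eq:V}. They hold for both types
(T) and (P).

\begin{lemma}\label{lem:K}
If $m\ge2$ and $R>1$, then $k\ge m$ and $K>mR-3/4$.
\end{lemma}
\begin{proof}
Put $\theta:=ly/T\in(0,1]$. Then $2\Delta=K(2-\theta)/T$. In \eqref{eq:V} we drop the positive term
$m(W-1)$ and insert $\Gamma=m+1-2m\Delta$. This gives
\begin{align*}
2(m+1)(mR-1)&\le K(2-\theta)\Big(1+\frac{2m^2R}T+\frac{m^2}{T^2}\Big)\\
&\le2K-k\theta+2m^2R\,\frac kl\,\theta(2-\theta)+k\theta\frac{m^2}{l^2}.
\end{align*}
In the second step we used $1/T=\theta/(ly)$, $y\ge1$ and $\theta(2-\theta)\le1$. Rearranging, we get
\begin{equation}\label{eq:K}
2\Big(K+1-m\rho-\frac{m^2R}l\Big)\ge
k\theta\Big(1-\frac{m^2}{l^2}\Big)+2m^2R\,\frac kl(1-\theta)^2 .
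\end{equation}
Suppose $l\le m$. From $y\le R$ we get $K+1<lR$. So the left side of \eqref{eq:K} is smaller than
$2l(1-m^2/l^2)\le k(1-m^2/l^2)$. The right side is at least $k(1-m^2/l^2)$, a contradiction.

Hence $k\ge m\ge2$. Now $k(1-m^2/l^2)\ge k(2k+1)/(k+1)^2\ge10/9$, and the right side of
\eqref{eq:K} is at least $\frac{10}9\theta+\frac{16}3(1-\theta)^2>1$. Put $x:=K+1\ge l>m$. We obtain
$x-m\rho-m^2R/x>1/2$, i.e., $(x-mR)(x+m)>x/2$. So $x-mR>1/4$.
\end{proof}

\begin{lemma}\label{lem:w}
If $m\ge2$ and $R>1$, then $T(1-w)\ge2m\rho$.
\end{lemma}
\begin{proof}
Put $s:=1-w$ and suppose $2m\rho>sT$. By \eqref{eq:W},
\[ 2(mR-1)T+m(W-1)>T^2s\Big(1+\frac s{2m}\Big)+T\Big(2m-2+\frac{3s}2\Big).\]
Insert this into \eqref{eq:V}, divide by $T$, and use $1/T\le w^2$. We get
\[ 0>Ts\Big(mw^2-w+\frac{s\Gamma}{2m}\Big)+\Gamma\Big(2m-2+\frac{3s}2\Big)-(2m+m^2w^2)(1-w^2).\]
The first bracket is at least $mw^2-w+(1-w)/(2m)$. This is positive, because its discriminant
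$(1+\frac1{2m})^2-2$ is negative. Since $T\ge w^{-2}$, the first summand is at least
\[ ms+\frac{s^2}2+\Big(\frac{s^2}{2mw^2}-\frac sw\Big)\ge ms+\frac{s^2}2-\frac m2 .\]
Collecting terms, we find
\[ 0>\frac m2-\Big(m+\frac52\Big)w+w^2\Big(m^2+\frac12+m^2w^2+\frac32ms\Big).\]
Here $m^2w^2+\frac32ms\ge4w^2-3w+3>2$. So the right side exceeds
$\frac m2-(m+\frac52)w+(m^2+2)w^2$. This is positive, because $(m+\frac52)^2<2m(m^2+2)$ for
$m\ge2$. We have a contradiction.
\end{proof}

\begin{lemma}\label{lem:m2}
If $m\ge2$, there is no minimizer of type (T).
\end{lemma}
\begin{proof}
Suppose there is one, and put $\varepsilon:=\rho/T$. By Lemma \ref{lem:value} we have
$B=\Gamma R(m-1)(T-\tau)/(T+m)^2$. So \eqref{eq:V} gives
\begin{equation}\label{eq:DB}
\Delta-B\ge\frac\Gamma{(T+m)^2}\Big(\rho T+\frac m2(W-1)+R(m-1)\tau\Big).
\end{equation}
We shall contradict Lemma \ref{lem:second} by means of the identity
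\begin{equation}\label{eq:cubic}
w(1+\Delta)=1-\frac{s^2(3-s)}2<1,\qquad s:=1-w .
\end{equation}

\emph{The case $R>1$.} We first show $\zeta\le wT+\rho$, i.e., $z+\delta\le wT$. Lemmas \ref{lem:K}
and \ref{lem:w} give
\[ K>2\rho+5/4>R\qquad\text{and}\qquad K=T-z>T(1-w)\ge4\rho .\]
There is nothing to prove if $\delta\le0$. Otherwise $R<2$ by Lemma \ref{lem:zeta}, and that lemma
gives
\begin{align*}
(z+\delta)^2-z^2&=2\delta(z-R)+\delta(2R+\delta)\\
&\le2R\rho+\frac{(2-R)(5R+2)}9=\frac{13\rho^2+16\rho+7}9 .
\end{align*}
The last expression is convex in $\rho$. Checking the endpoints, we see that it is at most
$2\rho+5/4$ on $[0,3/5]$ and at most $4\rho$ on $[3/5,1]$. So
$(z+\delta)^2\le z^2+K\le w^2T^2$.

Next we show $\Delta-B\ge\Gamma\varepsilon$. By \eqref{eq:DB} and \eqref{eq:W} it suffices to check
\[ m\rho\Big(\frac12-\rho+\frac mT\Big)\le R(m-1)\tau .\]
Lemma \ref{lem:K} gives $T>mR$. So the left side is at most
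$m(\frac1{16}+\frac\rho R)\le m(\frac1{16}+\frac R4)\le\frac{mR}3$. The right side is at least $mR/3$.

It follows that
$Q\le1+\Delta+\varepsilon(m-\Gamma)=1+\Delta+\varepsilon(2m\Delta-1)$.
By Lemma \ref{lem:w}, $\varepsilon\le s/(2m)$, and in particular $w+\varepsilon\le1$. Now Lemma
\ref{lem:second} gives
\[ 1\le(w+\varepsilon)Q\le w(1+\Delta)+\varepsilon\big(s+(2m+1)\Delta\big).\]
Since $\Delta=s-s^2/2$, the last summand is at most
\[ s^2\Big(1+\frac1m-\frac s2\Big(1+\frac1{2m}\Big)\Big)<\frac{s^2(3-s)}2 .\]
This contradicts \eqref{eq:cubic}.

\emph{The case $R\le1$.} Now $\varepsilon\le0$ and $0<\zeta\le z+\rho\le wT+\rho$. By \eqref{eq:W},
\[ \frac m2(W-1)+R(m-1)\tau\ge R\tau\Big(mR+\frac m2-1\Big)-\frac m2
\ge\frac23mR^2-\frac m2\ge m\rho .\]
So $\Delta-B\ge\Gamma\rho/(T+m)$ by \eqref{eq:DB}. Since $m-\Gamma>-1$, we obtain
\[ Q\le1+\Delta+\frac{(m-\Gamma)\rho}{T+m}\le1+\Delta-\varepsilon .\]
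Lemma \ref{lem:second} gives $1\le(w+\varepsilon)(1+\Delta-\varepsilon)\le w(1+\Delta)$. This again
contradicts \eqref{eq:cubic}.
\end{proof}

For $p>1$ the next lemma recovers results of \cite{Pt}, \cite{HU} and \cite{Z}.

\begin{lemma}\label{lem:m1}
If $m=1$ and $(n,p)\ne(3,4/3)$, there is no minimizer of type (T).
\end{lemma}
\begin{proof}
Suppose there is one. Here $Q=(T+R)/(T+1)$. If $R\le1$, then $\zeta Q\le z<T$, contrary to Lemma
\ref{lem:second}. Let $R>1$ and $\nu:=R/\rho=1/(p-1)>1$. By \eqref{eq:first}, the numbers
$(y-1)/y^\nu$, $(z-1)/z^\nu$ and $(T+1)/T^\nu$ are equal. Hence
\begin{equation}\label{eq:nu}
\frac{T^\nu+z^\nu}{T+z}=\frac{z^\nu-y^\nu}{z-y}.
\end{equation}

Let $k=1$. Then \eqref{eq:nu} reads $(z-y)(z+y)^\nu-(z+2y)z^\nu+(2z+y)y^\nu=0$. As a function of
$\nu$, the left side is a combination of three different exponentials. So it has at most two real
zeros. These are $\nu=1$ and $\nu=3$. Hence $p=4/3$, which was excluded.

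Let $k\ge2$ and $R\le2$, i.e., $\nu\ge2$. Then $T+z\ge2(z+y)$, and convexity gives
\[ \frac{T^\nu+z^\nu}{T+z}>(z+y)^{\nu-1}\ge z^{\nu-1}+(\nu-1)z^{\nu-2}y
\ge z^{\nu-1}+y\,\frac{z^{\nu-1}-y^{\nu-1}}{z-y}=\frac{z^\nu-y^\nu}{z-y}.\]
This contradicts \eqref{eq:nu}.

Let $R>2$. By \eqref{eq:first}, $T/z=(\alpha/\gamma)^\rho$. Bernoulli's inequality gives
$K\ge\rho z(T+z)/(T(z-1))$. If $K<R$, then this and $2\rho>R$ imply
\[ K>\frac{\rho z(2z+R)}{(z+R)(z-1)}>R,\]
which is absurd. So $K\ge R$, and $\zeta\le z+\rho$ by Lemma \ref{lem:zeta}. On the other hand,
\[ T+1=z\alpha^R\gamma^{-\rho}>z\Big(1+\frac RT\Big)\Big(1+\frac\rho z\Big).\]
Hence $T>(z+\rho)Q\ge\zeta Q$, contrary to Lemma \ref{lem:second}.
\end{proof}

\subsection{Comparison of central and parallel flats}\label{sec:comp}
Let $a$ consist of $m$ ones and $l$ coordinates $\beta\in[0,1]$. Then $b_m=(l+m\beta)/n$, and
\[ X(a)=\frac m{H(\beta)},\qquad H(\beta):=\frac{l+m\beta}{l+1+(m-1)\beta}.\]
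The value of $X^rN$ for central flats is $m^r(m+1)$. Put $s=\beta^r$. The quotient of the two values is
\[ \Theta(r,s):=\frac{m+ls}{(m+1)H(s^{1/r})^r},\qquad\text{and we set}\qquad
\Theta(r):=\min_{0\le s\le1}\Theta(r,s).\]

\begin{lemma}\label{lem:theta}
Let $k\ge m$. There is $r^*\in(1,\infty]$ such that $\Theta(r)-1$ has the sign of $r-r^*$ for all
$r>0$. Moreover, $r^*=\infty$ if and only if
\begin{equation}\label{eq:nojump}
(k+1)\,n^n\,m^{n-1}\le(m+1)^n(n-1)^{n-1}.
\end{equation}
\end{lemma}
\begin{proof}
Put $\omega(t):=-\log H(e^{-t})$ for $t\ge0$. Then $\omega(0)=0$, $\omega'(0)=1/n$, and
$\omega''=q_1(1-q_1)-q_2(1-q_2)$, where
\[ q_1=\frac{(m-1)e^{-t}}{l+1+(m-1)e^{-t}}<q_2=\frac{me^{-t}}{l+me^{-t}}<\frac12 .\]
So $\omega$ is strictly concave. For $t>0$ it follows that $r\omega(t/r)$ increases strictly with $r$
and tends to $t/n$. Hence, for $0<s<1$, the function $\Theta(r,s)$ increases strictly with $r$ and
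tends to $(m+ls)s^{-1/n}/(m+1)$. Further, $\Theta(r,1)=n/(m+1)>1$. Finally,
$\Theta(r,0)=\frac m{m+1}(1+1/l)^r$ increases strictly to $\infty$, and it is smaller than $1$ for
$r\le1$.

Thus $\Theta(r)\le1$ implies $\Theta(r')<1$ for all $r'<r$. Since $\Theta$ is continuous, the first
claim follows. The compact sets $\{s:\Theta(r,s)\le1\}$ decrease with $r$. So $r^*=\infty$ holds
exactly if they have a common point, i.e., if $(m+ls)s^{-1/n}\le m+1$ for some $s\in(0,1)$. The left
side is minimal at $s=m/(l(n-1))$. This gives \eqref{eq:nojump}.
\end{proof}

\subsection{Global minimum of $f_p$}\label{sec:main}
\begin{theorem}\label{th:main}
Let $n\ge3$ and $1\le k\le n-2$. For all $0<p<2$,
\[ \min f_p=\min\{F_c(p),F_\parallel(p)\}.\]
There is a number $p^*=p^*(n,k)\in(0,2]$ with the following properties.
\begin{itemize}
\item If $0<p<p^*$, the optimal flats are exactly the parallel flats.
\item If $p^*<p<2$, the optimal flats are exactly the central flats.
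\item If $p=p^*<2$ and $n\ge4$, the optimal flats are exactly the flats of these two families.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:thr}
If $k<m$, then
\[ p^*=\frac{2\log(1+1/m)}{\log(1+1/m)+\log(1+1/(k+1))}\le1 .\]
If $k\ge m$ and \eqref{eq:nojump} holds, then $p^*=2$. In all other cases $p^*$ is the unique
solution of $F_c(p)=F_\parallel(p)$ in $(1,2)$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th:main} and \ref{th:thr}]
Let $(n,p)\ne(3,4/3)$. By Corollary \ref{cor:red} and Lemmas \ref{lem:m2} and \ref{lem:m1}, every
optimal flat is central or parallel. This proves the formula for the minimum. By symmetry, if one
flat of a family is optimal, then all of them are.

Let $k<m$, so that $m\ge2$. For $p>1$, Lemma \ref{lem:K} excludes the parallel flats. For $p\le1$ we
have $F_\parallel(p)=m(1+1/l)^{p/2}$. So $F_\parallel(p)-F_c(p)$ has the sign of
\[ p\log(1+1/l)-(2-p)\log(1+1/m).\]
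This gives the stated value of $p^*$, which is at most $1$ because $l\le m$.

Let $k\ge m$. By \eqref{eq:hom} and Corollary \ref{cor:red},
$\min X^rN=m^r(m+1)\min\{1,\Theta(r)\}$. So the central flats are optimal exactly if
$\Theta(r)\ge1$. A minimizer of type (P) exists exactly if $\Theta(r)\le1$. By Lemma
\ref{lem:weights}, this is the condition for the parallel flats to be optimal. Now apply Lemma
\ref{lem:theta} and put $p^*=2r^*/(1+r^*)$, with $p^*=2$ if $r^*=\infty$.

For $n=3$ we have $\Theta(2)=\min_\beta9(1+2\beta^2)/(2(2+\beta)^2)=1$. So $p^*=4/3$, and the formula
for the minimum holds there by continuity.
\end{proof}

\section{Global minimum for $2\le p<\infty$}\label{sec:large}
Let $c$ be the distance between $g$ and the centroid. Then $\sum_jd_j^2=m+nc^2$. So the optimal flats
for $p=2$ are the flats through the centroid. Part (i) of the next theorem is a direct consequence of
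the known outer radii.

\begin{theorem}\label{th:large}
Let $2<p<\infty$.
\begin{enumerate}
\item[(i)] If $n$ is even or $k\notin\{1,n-2\}$, then $\min f_p=n(m/n)^{p/2}$. The optimal flats are
exactly the flats through the centroid with $d_1=\dots=d_n$.
\item[(ii)] If $n=2h+1$ and $k=n-2$, there are exactly $\binom nh$ optimal hyperplanes. Each is
parallel to two complementary faces with $h$ and $h+1$ vertices and lies between them. Its distances
to these faces are in the ratio $(1+1/h)^{1/(p-1)}:1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The power mean inequality gives $f_p\ge n(m/n+c^2)^{p/2}$, with equality exactly if all $d_j$
agree. By subsection \ref{sec:radii} there is a flat with $\max_jd_j=\sqrt{m/n}$. So the bound
$n(m/n)^{p/2}$ is attained.

(ii) Let $q=p/(p-1)\in(1,2)$. Let $v^*\in V$ be the unit vector with $h$ coordinates $x>0$ and $h+1$
coordinates $-y<0$. Then $t:=x/y=1+1/h\in(1,2]$. For $v=v^*$, equality holds in \eqref{eq:holder}
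exactly for the hyperplane described in (ii). So it suffices to show that $v^*$ is the only maximizer
of $\|v\|_q$ on the unit sphere of $V$, up to sign and permutations.

Put $F(s):=|s|^q-c_2s^2+c_1s$, where
\[ c_2:=\frac{q(x^{q-1}+y^{q-1})}{2(x+y)}>0,\qquad c_1:=\frac{qxy(y^{q-2}-x^{q-2})}{x+y}>0 .\]
Then $F'(x)=F'(-y)=0$. On $[0,\infty)$ the function $F'$ is strictly concave and starts with a
positive value. So $x$ is the only maximum point of $F$ there, and $F(x)>F(y)>F(-y)$. Next,
\[ F(-y)=\frac{y^q\Lambda(q)}{2(1+t)},\qquad\Lambda(q):=q(1+t^{q-1})-2(q-1)(1+t).\]
For fixed $t\in(1,2]$ the function $\Lambda$ is convex on $[1,2]$, with $\Lambda(2)=0$ and
$\Lambda'(2)=2t\log t-1-t<0$. Hence $F(-y)>0=F(0)$. The derivative of $s\mapsto F(-s)$ is strictly
concave on $[0,\infty)$ and starts with a negative value. So this function has at most two critical
points, and its value at the first is negative. Therefore $-y$ is the only maximum point of $F$ on
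$(-\infty,0]$.

Let $v\in V$ be a unit vector. After a change of sign it has at most $h$ positive coordinates. Then
\[ \|v\|_q^q=c_2+\sum_jF(v_j)\le c_2+hF(x)+(h+1)F(-y)=\|v^*\|_q^q .\]
Equality holds only for permutations of $v^*$.
\end{proof}

\section{Summary}
\subsection{$0<p<2$}
The optimal flats are the $\binom n{k+1}$ parallel flats for $p<p^*$ and the $\binom nk$ central
flats for $p>p^*$. For $p\le1$ the parallel flats are the affine hulls of the $k$-dimensional faces.
The continuum of optimal lines that P\"uttmann found at $p=4/3$ has no analogue for $n\ge4$.

If $k<m$, the central flats are the only optimal flats for all $1<p<2$. If $k\ge m$, there is exactly
one jump in $(1,2)$, unless \eqref{eq:nojump} holds. For hyperplanes, \eqref{eq:nojump} is the
condition $n\ge7$ of \cite{HU,Z}.

For lines and the regular tetrahedron we have $p^*=1$. The six edges are optimal for $p\le1$, and the
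four altitudes are optimal for $1\le p<2$.

By \eqref{eq:hom}, Theorem \ref{th:main} is also a sharp inequality for polynomials of degree $n$ with
nonnegative zeros $a_j$. For example, let $n/2\le m\le n-2$ and $r\ge1$. Then the harmonic mean of
the $m$ largest critical points is at most $\big(\frac1{m+1}\sum_ja_j^r\big)^{1/r}$.

\subsection{$p=2$}
The optimal flats are the flats through the centroid.

\subsection{$2<p<\infty$}
The optimal flats are given by Theorem \ref{th:large}. For the tetrahedron, the optimal lines are the
three lines joining the midpoints of opposite edges. One case is not settled here: $k=1$ with $n\ge5$
odd. Its limit $p=\infty$ is the smallest enclosing cylinder problem solved in \cite{BT}.

\end{document}
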